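\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm,bm}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{cor}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}[section]
\newtheorem{rem}{Remark}[section]
\newtheorem{exa}{Example}[section]
\newcommand{\PP}{\mathsf{P}}
\newcommand{\EE}{\mathsf{E}}
\newcommand{\bbD}{\mathbb{D}}
\newcommand{\bbN}{\mathbb{N}}
\newcommand{\bbZ}{\mathbb{Z}}
\newcommand{\calE}{\mathcal{E}}
\newcommand{\calF}{\mathcal{F}}
\newcommand{\rmd}{\mathrm{d}}
\newcommand{\rme}{\mathrm{e}}
\newcommand{\ol}{\overline}

\title{\bf The stability condition of infinite-server queues\\ with a general Markovian batch input}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper studies an infinite-server queue whose batch input is driven by a stationary ergodic Markov chain on a general phase space. The time between transitions has a finite mean, and the service times are arbitrary. We prove that the queue is stable if and only if some function of the phase satisfies an energy condition and a drift condition, each involving a single transition. For reversible chains the drift condition can be dropped. For the BMAP/M/$\infty$ queue with finitely many phases, the criterion reduces to the logarithmic moment condition of Yajima, Phung-Duc and Masuyama. We then determine the exact range of that condition. With i.i.d.\ service times, it is the stability condition for every assignment of batch sizes to transitions if and only if the chain has positive conductance and the service-time tail eventually lies between two exponential functions.
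\end{abstract}

\section{Introduction}

Infinite-server queues describe systems in which customers never delay one another. When customers come in batches, such a system can be unstable even though every batch and every service time is finite, because very large batches of the remote past may keep leaving customers behind. The {\it stability condition}, that is, the necessary and sufficient condition for the existence of a finite stationary queue length, is therefore not trivial.

Cong \cite{Cong} showed that a multiclass M$^X$/M/$\infty$ queue is stable exactly when the logarithm of the batch size has a finite mean. This is called the {\it logarithmic moment condition}. Yajima, Phung-Duc and Masuyama \cite{YPM} proved the same result for single-class and multiclass batch Markovian arrival processes (BMAPs) with finitely many phases. They expected it to remain true for phase-type service times, and conjectured it for light-tailed ones.

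For other service times, the relevant quantity is the longest service time in a batch. Yajima \cite{Yajima} showed that a finite mean of this quantity is the stability condition of the GI$^X$/GI/$\infty$ queue, and that it reduces to the logarithmic moment condition for service times with an exponential tail. Toyoizumi \cite{Toyo} proved its sufficiency for stationary arrivals and its necessity for Poisson arrivals, and remarked that necessity does not hold in general. Mehra and Taylor \cite{MT} treated networks with batch Poisson arrivals.

Related questions have been studied outside queueing theory. Alsmeyer and Buckmann \cite{AB} characterized the convergence of perpetuities driven by a countable Markov chain. Their criterion involves a maximum over a whole regeneration cycle, and it shows that a logarithmic moment need not be necessary. Dedecker, Merlev\`ede and Rio \cite{DMR} obtained Borel--Cantelli lemmas for nested sets under mixing conditions and for irreducible positive recurrent chains. As far as we know, two questions remain. Can stability under a general Markovian input be characterized through the one-step data of the model? And for which models is the logarithmic moment condition correct?

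The aim of this paper is to answer both questions for a stationary ergodic background chain with a finite mean time between transitions. We assume neither a regeneration structure nor a mixing rate. Theorem~\ref{thm-main} characterizes stability, for arbitrary service times, by the existence of one test function. The zero function gives the moment conditions above, and the case of finitely many phases contains the theorems of \cite{YPM}. Theorem~\ref{thm-range} identifies, for i.i.d.\ service times, all pairs of a background chain and a service-time distribution for which the logarithmic moment condition is always the stability condition. With finitely many phases, the phase-type extension expected in \cite{YPM} is true, whereas the light-tailed conjecture is true for sufficiency and false for necessity.

Section~\ref{sec-model} introduces the model, and Section~\ref{sec-stab} establishes its stability condition. Section~\ref{sec-range} deals with the logarithmic moment condition, including the multiclass case. Section~\ref{sec-ex} gives an explicit test for birth-and-death backgrounds and two examples. Section~\ref{sec-concl} concludes.

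\section{Model Description}\label{sec-model}

The {\it background chain} $\{J_n;n\in\bbZ\}$ is a stationary Markov chain on a standard Borel space $\bbD$, with transition kernel $P$ and marginal distribution $\pi$. We assume that it is ergodic: every $h\in L^2(\pi)$ with $Ph=h$ is constant a.e. All sets and functions are measurable, and $\pi(f)=\int f\,\rmd\pi$.

The transition from $J_{n-1}$ to $J_n$ is called {\it step $n$}. It occupies the time interval $[T_{n-1},T_n]$, where $T_0=0$ and $\tau_n=T_n-T_{n-1}\ge0$. We assume that
\[
0<\EE[\tau_1]<\infty .
\]
Step $n$ brings a finite number $B_n\ge0$ of customers. Each of them arrives at some time in $[T_{n-1},T_n]$, may carry a class label, and stays for a finite service time. Let $Y_n$ consist of $\tau_n$, $B_n$ and these data, with arrival times measured from $T_{n-1}$. Put $\calF_n=\sigma(J_m,Y_m;m\le n)$. We assume that the conditional law of $(J_n,Y_n)$ given $\calF_{n-1}$ depends only on $J_{n-1}$, through a fixed kernel. Any dependence within a step is allowed. The sequence $\{(J_n,Y_n)\}$ is then stationary and ergodic. We write $\PP_i$ and $\EE_i$ when the input is started from $J_0=i$.

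Let $L^*$ be the number of customers of the steps $n\le0$ who leave after time $0$. The queue is called {\it stable} if $L^*<\infty$ a.s. If the system is started empty at time $0$, its queue length at $T_n$ has the law of the contribution of steps $-n+1,\dots,0$ to $L^*$. It thus converges in total variation in the stable case. In the unstable case it tends to infinity in probability, by Lemma~\ref{lem-red} below.

\begin{rem}\label{rem-bmap}
Consider a BMAP $\{\bm D(k);k\ge0\}$ on a finite or countable set $\bbD$, with $\bm D(k)\neq\bm O$ for some $k\ge1$. Suppose that $\bm D=\sum_k\bm D(k)$ is an irreducible positive recurrent generator with stationary distribution $(\varpi_i)$, and that $\Lambda=\sum_i\varpi_i|D_{i,i}(0)|<\infty$. Take its transitions as steps. Then $\EE[\tau_1]=1/\Lambda$ and
\begin{equation}\label{eq-bmap}
\PP(J_0=i,J_1=j,B_1=k)=\varpi_iD_{i,j}(k)/\Lambda,\qquad (j,k)\ne(i,0).
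\end{equation}
Finiteness of the queue length is a shift-invariant event, so it has the same probability under this law and under the time-stationary law (see \cite{BB}). Hence the queue length $L(t)$ of the initially empty system converges in law if the queue is stable, and tends to infinity in probability otherwise. For exponential service times, stability is therefore the ergodicity of the irreducible chain $\{(L(t),J(t))\}$, where $J(t)$ is the phase at time $t$. This is the notion used in \cite{YPM}.
\end{rem}

The model also covers Markov renewal inputs. It covers Cox inputs driven by an ergodic diffusion as well, by observing the diffusion at the epochs of an independent Poisson process.

The next assumption is used only where it is stated.

\begin{assumption}\label{ass-tail}
Given all phases, step lengths, batch sizes, arrival times and classes, the service times are independent. There are constants $0<a\le b$ and $x_0$ such that the conditional tail $\ol G$ of every service time satisfies
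\begin{equation}\label{eq-tail}
\rme^{-bx}\le\ol G(x)\le\rme^{-ax},\qquad x\ge x_0 .
\end{equation}
\end{assumption}

It holds for finitely many classes with class-dependent exponential or phase-type service times.

Let $M_n$ be the longest service time of step $n$, with $M_n=0$ if $B_n=0$. We call a nonnegative stationary sequence $\{Z_n\}$ {\it sublinear} if $Z_n/|n|\to0$ a.s.\ as $n\to\pm\infty$. By the Borel--Cantelli lemma, $\EE[Z_0]<\infty$ implies sublinearity. The following two lemmas are proved in Appendix~\ref{app}. The dichotomy in the first is due to Tanny \cite{Tanny} and O'Brien \cite{OBrien}.

\begin{lem}\label{lem-tanny}
Let $\{Z_n\}$ be a stationary ergodic sequence in $[0,\infty)$. Either it is sublinear, or $\limsup Z_n/|n|=\infty$ a.s.\ both as $n\to\infty$ and as $n\to-\infty$. In the first case, $W_n=\sup_{m>n}\{Z_m-(m-n-1)\}$ is finite a.s.\ and
\begin{equation}\label{eq-cross}
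\int_0^\infty\PP(W_0>x\ge W_1)\,\rmd x\le1 .
\end{equation}
\end{lem}

\begin{lem}\label{lem-red}
The queue is stable if $\{M_n\}$ is sublinear, and $L^*=\infty$ a.s.\ otherwise. Under Assumption~\ref{ass-tail}, $\{M_n\}$ is sublinear if and only if $\{\log(1+B_n)\}$ is. The ``if'' part does not use the lower bound in (\ref{eq-tail}).
\end{lem}

Throughout the paper, the {\it load} $X_n$ of step $n$ is either of the following:
\[
X_n=M_n,\qquad\text{or, under Assumption~\ref{ass-tail},}\qquad X_n=\log(1+B_n).
\]
With either choice, the queue is stable if and only if $\{X_n\}$ is sublinear.

For $A\subset\bbD$ with $\pi(A)>0$, let $r=\inf\{n\ge1:J_n\in A\}$. We use Kac's formula: if $Z_n$ is the $n$th shift of a nonnegative function of the whole input, then
\begin{equation}\label{eq-kac}
\EE\Big[\sum_{n=0}^{r-1}Z_n;\,J_0\in A\Big]=\EE[Z_0].
\end{equation}

\section{Stability Condition}\label{sec-stab}

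For a function $f$ on $\bbD$, define its energy by
\[
\calE(f)=\tfrac12\EE\big[(f(J_1)-f(J_0))^2\big].
\]
If $f$ is bounded, then $\calE(f)=\langle f-Pf,f\rangle$, with the inner product of $L^2(\pi)$. The kernel $P$ satisfies the {\it sector condition} if there is $K<\infty$ such that
\begin{equation}\label{eq-sector}
|\langle f-Pf,g\rangle|\le K\sqrt{\calE(f)\calE(g)}\qquad\text{for all bounded }f,g.
\end{equation}
Every reversible kernel satisfies it with $K=1$, by the Cauchy--Schwarz inequality.

We can now state the main theorem.

\begin{thm}\label{thm-main}
The queue of Section~\ref{sec-model} is stable if and only if there is a function $u:\bbD\to[0,\infty)$ that satisfies the energy condition
\begin{equation}\label{eq-energy}
\calE(u)+\EE\Big[\big\{\big(\sqrt{X_1}-u(J_0)\big)^+\big\}^2\Big]<\infty
\end{equation}
and the drift condition
\begin{equation}\label{eq-drift}
\pi\big(u\,(Pu-u)^+\big)<\infty .
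\end{equation}
If $P$ satisfies the sector condition, in particular if it is reversible, then the queue is stable if and only if (\ref{eq-energy}) alone holds for some such $u$.
\end{thm}

One may think of $u(i)^2$ as the load that is anticipated in phase $i$. The unanticipated part of the load needs a finite mean, while the anticipated part is charged only through the changes of $u$. Example~\ref{ex-loop} shows that (\ref{eq-drift}) cannot be dropped in general.

By (\ref{eq-bmap}), the theorem takes the following form for BMAPs.

\begin{cor}\label{cor-bmap}
For a BMAP as in Remark~\ref{rem-bmap} and exponential service times, $\{(L(t),J(t))\}$ is ergodic if and only if there are numbers $u_i\ge0$ such that
\begin{gather*}
\sum_{i,j\in\bbD}\sum_{k=0}^\infty\varpi_iD_{i,j}(k)\Big[(u_j-u_i)^2+\big\{\big(\sqrt{\log(1+k)}-u_i\big)^+\big\}^2\Big]<\infty,\\
\sum_{i\in\bbD}\varpi_iu_i\Big(\sum_{j\ne i}D_{i,j}(u_j-u_i)\Big)^+<\infty .
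\end{gather*}
The second condition can be omitted if $\bm D$ is reversible.
\end{cor}

When $\bbD$ is finite, $u$ is bounded and these conditions say that $\sum_{k\ge1}\log(1+k)\bm D(k)\bm e$ is finite, where $\bm e$ is the vector of ones. This is \cite[Theorem~3.1]{YPM}.

The two directions of Theorem~\ref{thm-main} are proved in the next two subsections.

\subsection{Sufficient Condition}

We start from a simple observation on cycles.

\begin{lem}\label{lem-cycle}
Let $Z_n$ be as in (\ref{eq-kac}) and finite. If $\EE[\max_{1\le n\le r}Z_n;J_0\in A]<\infty$ for some $A$ with $\pi(A)>0$, then $\{Z_n\}$ is sublinear.
\end{lem}

\begin{proof}
Let $Z'_n$ be the $n$th shift of $1_A(J_0)\max_{1\le m\le r}Z_m$. It has a finite mean, so it is sublinear. Let $n(m)$ be the last visit to $A$ strictly before $m$. Then $Z_m\le Z'_{n(m)}$, and $n(m)\to\infty$ as $m\to\infty$. Hence $Z_m/m\to0$, and Lemma~\ref{lem-tanny} applies.
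\end{proof}

\begin{lem}\label{lem-max}
Let $u:\bbD\to[0,\infty)$ have finite energy. If (\ref{eq-drift}) or (\ref{eq-sector}) holds, then $\{u(J_n)^2\}$ is sublinear.
\end{lem}

Sufficiency follows from this lemma. Indeed,
\[
X_{n+1}\le2u(J_n)^2+2\big\{\big(\sqrt{X_{n+1}}-u(J_n)\big)^+\big\}^2,
\]
and the last term has a finite mean by (\ref{eq-energy}).

The first half of the proof below localizes the pathwise approach to Doob's inequality in \cite{ABPST}. The second half combines a known comparison of capacities (see \cite{GL}) with Maz'ya's truncation argument \cite{Mazya}.

\begin{proof}[Proof of Lemma~\ref{lem-max}]
Choose $\theta>0$ so that $A=\{u\le\theta\}$ has positive measure. Put $s_n=u(J_n)$ and $\bar s_n=\max_{0\le k\le n}s_k$. By Lemma~\ref{lem-cycle}, it is enough to prove that
\begin{equation}\label{eq-goal}
\EE[\bar s_r^2;J_0\in A]<\infty .
\end{equation}

Suppose first that (\ref{eq-drift}) holds. Let $H(s,m)=\{(2s-m)^+\}^2$. For $0\le s\le m$, $s'\ge0$ and $m'=\max(m,s')$, we have
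\begin{equation}\label{eq-path}
m'^2-m^2+H(s',m')\le H(s',m)\le H(s,m)+4(2s-m)^+(s'-s)+4(s'-s)^2 .
\end{equation}
The first inequality is an equality if $s'\le m$, and it reduces to $2(s'-m)^2\ge0$ otherwise. The second holds because $\partial_sH=4(2s-m)^+$ is $8$-Lipschitz in $s$. Summing (\ref{eq-path}) along the path up to $\rho=\min(r,N)$ gives
\[
\bar s_\rho^2\le2s_0^2+4\sum_{n<\rho}(2s_n-\bar s_n)^+(s_{n+1}-s_n)+4\sum_{n<\rho}(s_{n+1}-s_n)^2 .
\]
Every $s_n$ is square integrable on $\{J_0\in A\}$, since $\calE(u)<\infty$. The factor $(2s_n-\bar s_n)^+$ lies in $[0,s_n]$, and both this factor and the event $\{n<\rho\}$ are $\calF_n$-measurable. We condition the $n$th term of the first sum on $\calF_n$, apply (\ref{eq-kac}), and let $N\to\infty$. This yields
\[
\EE[\bar s_r^2;J_0\in A]\le2\theta^2+4\pi\big(u(Pu-u)^+\big)+8\calE(u),
\]
which proves (\ref{eq-goal}).

Suppose next that (\ref{eq-sector}) holds. For $j\ge0$, put
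\[
F_j=\{u\ge2^{j+1}\theta\},\qquad
w_j=\min\Big\{\frac{(u-2^j\theta)^+}{2^j\theta},1\Big\},\qquad
\kappa_j=\PP(J_0\in A,\ \bar s_r\ge2^{j+1}\theta).
\]
Let $g_j(i)$ be the $\PP_i$-probability of reaching $F_j$ before $A$, counting from time $0$. Then $Pg_j=g_j$ outside $A\cup F_j$, and $\int_APg_j\,\rmd\pi=\kappa_j$. If a bounded function $w$ equals $0$ on $A$ and $1$ on $F_j$, then
\[
\langle g_j-Pg_j,w\rangle=\langle g_j-Pg_j,w-1\rangle=\int_APg_j\,\rmd\pi=\kappa_j .
\]
The choice $w=g_j$ gives $\calE(g_j)=\kappa_j$. The choice $w=w_j$ and (\ref{eq-sector}) then give $\kappa_j\le K^2\calE(w_j)$. Moreover,
\[
\sum_{j\ge0}2^j\theta\,|w_j(i)-w_j(i')|\le|u(i)-u(i')|,\qquad i,i'\in\bbD,
\]
so that $\sum_j4^j\theta^2\calE(w_j)\le\calE(u)$. Consequently,
\[
\EE[\bar s_r^2;J_0\in A]\le4\theta^2+\sum_{j\ge0}4^{j+2}\theta^2\kappa_j\le4\theta^2+16K^2\calE(u).\qedhere
\]
\end{proof}

\subsection{Necessary Condition}

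For $A$ with $\pi(A)>0$ and $x\ge0$, define
\[
X^A=\sup_{1\le n\le r}X_n,\qquad c_A(x)=\PP(J_0\in A,\ X^A>x).
\]
The first lemma is a converse of Lemma~\ref{lem-cycle}. When $A$ is a single state, the resulting cycle condition is the analogue of \cite[Theorem~3.1]{AB}.

\begin{lem}\label{lem-cap}
If the queue is stable, there are sets $A_1\subset A_2\subset\cdots$ with $\pi(A_k)\to1$ such that $\int_0^\infty c_A(x)\,\rmd x<\infty$ whenever $A\subset A_k$ for some $k$ and $\pi(A)>0$. In particular, one may take $\pi(A)\ge1/2$, or $A=\{o\}$ for any phase $o$ with $\pi(\{o\})>0$.
\end{lem}

\begin{proof}
Define $W_n$ as in Lemma~\ref{lem-tanny}, with $Z_n=X_n$. Let $A_k=\{i:\PP_i(W_0\le k)\ge1/2\}$. Since $W_0<\infty$ a.s., we have $\pi(A_k)\to1$. Fix $A\subset A_k$ and $x\ge k$. The strong Markov property at $r$ gives
\[
\tfrac12c_A(x)\le\PP(J_0\in A,\ X^A>x,\ W_r\le x).
\]
On the last event, $W_{m-1}\ge X_m>x$ for some $1\le m\le r$, while $W_r\le x$. Thus $W_n>x\ge W_{n+1}$ for some $0\le n<r$. By (\ref{eq-kac}), we get $c_A(x)\le2\PP(W_0>x\ge W_1)$. Now (\ref{eq-cross}) gives $\int_0^\infty c_A(x)\,\rmd x\le k+2$.
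\end{proof}

We build the test function from
\[
v_x(i)=1_{\{i\notin A\}}\PP_i(X^A>x),\qquad V_x=\max\{1_{\{X_1>x\}},\,v_x(J_1)\}.
\]

\begin{lem}\label{lem-id}
For every $A$ with $\pi(A)>0$, every $x\ge0$ and every $i\in\bbD$,
\begin{equation}\label{eq-var}
\EE_i\big[(V_x-v_x(i))^2\big]=\EE_i[V_x^2]-v_x(i)^2 .
\end{equation}
In addition,
\begin{equation}\label{eq-bounds}
\EE\big[(V_x-v_x(J_1))^2\big]\le c_A(x),\quad
\EE\big[(V_x-v_x(J_0))^2\big]\le2c_A(x),\quad
\calE(v_x)\le3c_A(x).
\end{equation}
\end{lem}

\begin{proof}
Conditioning on the first step shows that $\EE_i[V_x]=\PP_i(X^A>x)$. Hence $v_x(i)\EE_i[V_x]=v_x(i)^2$ for all $i$, which gives (\ref{eq-var}). By stationarity, it also follows that
\[
\EE[V_x-v_x(J_1)]=\PP(X^A>x)-\pi(v_x)=c_A(x).
\]
Since $0\le v_x(J_1)\le V_x\le1$, the first bound holds. Integrating (\ref{eq-var}) and using stationarity again,
\[
\EE\big[(V_x-v_x(J_0))^2\big]=\EE\big[V_x^2-v_x(J_1)^2\big]\le2\EE[V_x-v_x(J_1)]=2c_A(x).
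\]
The third bound follows from the first two and $(y+z)^2\le2y^2+2z^2$.
\end{proof}

\begin{lem}\label{lem-nec}
If the queue is stable, then some $u:\bbD\to[0,\infty)$ satisfies (\ref{eq-energy}) and (\ref{eq-drift}).
\end{lem}

\begin{proof}
By Lemma~\ref{lem-cap}, choose $A$ with $\pi(A)>0$ and $C=\int_0^\infty c_A(x)\,\rmd x<\infty$. Regard $v(i)$ and $V$ as functions of $x$, and let $\|\cdot\|$ be the norm of $L^2((0,\infty),\rmd x)$. Define
\[
u(i)=\|v(i)\| .
\]
Integrating (\ref{eq-bounds}) over $x$, we obtain
\begin{equation}\label{eq-int}
\EE\|V-v(J_0)\|^2\le2C,\qquad\EE\|v(J_1)-v(J_0)\|^2\le6C .
\end{equation}
In particular, $\|v(J_{n+1})-v(J_n)\|<\infty$ for all $n$ a.s. Since $v(J_r)=0$, it follows that $u<\infty$ $\pi$-a.e. We reset $u$ to $0$ on the exceptional null set, which affects none of the integrals below.

The triangle inequality and (\ref{eq-int}) give $\calE(u)\le3C$. As $V_x=1$ for $x<X_1$, we have $\sqrt{X_1}\le\|V\|$, and thus
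\[
\big(\sqrt{X_1}-u(J_0)\big)^+\le\|V-v(J_0)\| .
\]
This proves (\ref{eq-energy}). Finally, $u(J_1)\le\|V\|$. Hence (\ref{eq-var}) shows that, for $\pi$-a.e.\ $i$,
\[
2u(i)\{Pu(i)-u(i)\}\le\EE_i[u(J_1)^2]-u(i)^2\le\EE_i\|V\|^2-u(i)^2=\EE_i\|V-v(i)\|^2 .
\]
The right side is nonnegative and its $\pi$-integral is at most $2C$. This proves (\ref{eq-drift}).
\end{proof}

The proof of Theorem~\ref{thm-main} is complete.

\section{Range of the Logarithmic Moment Condition}\label{sec-range}

In this section we ask when the trivial test function $u=0$ already decides stability. For $F\subset\bbD$, let
\[
\varphi(F)=\PP(J_0\in F,\ J_1\notin F)=\PP(J_0\notin F,\ J_1\in F).
\]
For $p\ge0$, define
\[
\Phi(p)=\inf\{\varphi(F)/\pi(F):p<\pi(F)\le1/2\},
\]
where the infimum of the empty set is taken to be $1$. The function $\Phi$ is nondecreasing and at most $1$. The number $\Phi(0)$ is the {\it conductance} of the background chain. It is positive for finite irreducible chains. In general, it is positive if and only if the symmetrization of $P$ in $L^2(\pi)$ has a spectral gap \cite{LS}.

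\begin{thm}\label{thm-cond}
Let $q(x)=\PP(X_1>x)$. If $\EE[X_1]<\infty$, then the queue is stable. If the queue is stable, then
\begin{equation}\label{eq-profile}
\int_0^\infty q(x)\,\Phi\big(q(x)/4\big)^2\,\rmd x<\infty .
\end{equation}
In particular, when $\Phi(0)>0$, the queue is stable if and only if $\EE[X_1]<\infty$.
\end{thm}

\begin{proof}
For the first statement, take $u=0$ in Theorem~\ref{thm-main}. For the second, choose $A$ in Lemma~\ref{lem-cap} with $\pi(A)\ge1/2$. Fix $x$, and write $w=v_x$, $c=c_A(x)$, $p=q(x)/4$ and $\|w\|_2^2=\pi(w^2)$. We may assume that $\Phi(p)>0$.

We follow the usual proof of Cheeger's inequality \cite{LS}. The sets $F_t=\{w^2>t\}$, $0\le t<1$, have measure at most $1/2$. Hence $\Phi(p)\{\pi(F_t)-p\}\le\varphi(F_t)$. Integration over $t$, the Cauchy--Schwarz inequality and (\ref{eq-bounds}) give
\[
\Phi(p)\big(\|w\|_2^2-p\big)\le\tfrac12\EE\big|w(J_1)^2-w(J_0)^2\big|\le\|w\|_2\sqrt{2\calE(w)}\le\|w\|_2\sqrt{6c}.
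\]
Therefore $\|w\|_2\le\sqrt p+\sqrt{6c}/\Phi(p)$. On the other hand, $V_x=1$ on $\{X_1>x\}$, so (\ref{eq-bounds}) gives
\[
2\sqrt p=\sqrt{q(x)}\le\sqrt{\EE[V_x^2]}\le\sqrt{2c}+\|w\|_2 .
\]
Together these yield $\sqrt p\,\Phi(p)\le4\sqrt c$, that is, $q(x)\Phi(q(x)/4)^2\le64c_A(x)$. Integrating over $x$ proves (\ref{eq-profile}). The last statement follows from $\Phi(p)\ge\Phi(0)$.
\end{proof}

We now fix the law of $\{(J_n,\tau_n)\}$ and a distribution $G$ on $[0,\infty)$. A {\it batch rule} specifies the conditional law of $B_n$ given $(J_{n-1},J_n,\tau_n)$. The batch arrives at $T_n$, and the service times are i.i.d.\ with distribution $G$, independently of everything else.

\begin{thm}\label{thm-range}
The following statements are equivalent.
\begin{enumerate}
\item[(a)] For every batch rule, the queue is stable if and only if $\EE[\log(1+B_1)]<\infty$.
\item[(b)] $\Phi(0)>0$, and $\ol G=1-G$ satisfies (\ref{eq-tail}) for some $0<a\le b$ and $x_0$.
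\end{enumerate}
\end{thm}

The proof needs one more lemma. The device of intersecting almost invariant sets is borrowed from ergodic theory (see \cite{JS}).

\begin{lem}\label{lem-f}
If $\Phi(0)=0$, there is $f:\bbD\to[0,\infty)$ such that $\pi(f)=\infty$ and $\{f(J_n)\}$ is sublinear.
\end{lem}

\begin{proof}
We claim that for every $\varepsilon>0$ there is a set $F$ with
\begin{equation}\label{eq-small}
0<\pi(F)\le\varepsilon,\qquad\varphi(F)\le\varepsilon\pi(F).
\end{equation}
Take sets $F_j$ with $0<\pi(F_j)\le1/2$, $\varphi(F_j)/\pi(F_j)\to0$ and $\pi(F_j)\to p$. The claim is clear if $p=0$, so let $p>0$. By Jensen's inequality, $\|P1_{F_j}-1_{F_j}\|_2^2\le2\varphi(F_j)\to0$. Every weak limit point of $1_{F_j}$ in $L^2(\pi)$ is thus $P$-invariant, hence constant. It follows that $1_{F_j}\to p$ weakly.

Fix $\ell$ with $p^\ell<\varepsilon$, and choose $j_1,\dots,j_\ell$ one after another, each sufficiently large. The measure of $F=F_{j_1}\cap\dots\cap F_{j_\ell}$ is then as close to $p^\ell$ as we wish, while $\varphi(F)\le\sum_k\varphi(F_{j_k})$ is as small as we wish. This proves the claim.

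Let $F'_j$ satisfy (\ref{eq-small}) with $\varepsilon=2^{-j}$, and put $f=\sum_{j\ge1}1_{F'_j}/\pi(F'_j)$. By the Borel--Cantelli lemma, $f<\infty$ a.e., and we reset it to $0$ elsewhere. Clearly $\pi(f)=\infty$, and
\[
\EE|f(J_1)-f(J_0)|\le\sum_{j\ge1}2\varphi(F'_j)/\pi(F'_j)\le2 .
\]
By the ergodic theorem, $f(J_n)/n$ has a finite limit. Lemma~\ref{lem-tanny} finishes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm-range}]
If (b) holds, Theorem~\ref{thm-cond} with $X_n=\log(1+B_n)$ gives (a).

Conversely, assume (a). Let $m(k)$ be the expected maximum of $k$ independent service times. Consider first i.i.d.\ batch sizes with a law $(p_k)$ on $\bbN=\{1,2,\dots\}$, independent of the background. Then the $M_n$ are i.i.d., so they are sublinear if and only if their mean is finite. Hence, for every such law,
\begin{equation}\label{eq-equiv}
\sum_kp_km(k)<\infty\iff\sum_kp_k\log(1+k)<\infty .
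\end{equation}
In particular, $0<m(1)\le m(k)<\infty$.

Let $\alpha$ and $\beta$ be the functions $m(k)$ and $\log(1+k)$, in either order. If $\alpha/\beta$ were unbounded, we could choose distinct $k_j$ with $\alpha(k_j)\ge2^j\beta(k_j)$. The law with $p_{k_j}$ proportional to $2^{-j}/\beta(k_j)$ would violate (\ref{eq-equiv}). Thus, for some $C<\infty$,
\begin{equation}\label{eq-mk}
C^{-1}\log(1+k)\le m(k)\le C\log(1+k),\qquad k\in\bbN .
\end{equation}

Put $x_k=2C\log(1+k)$. Markov's inequality gives $1/2\le G(x_k)^k\le\exp\{-k\ol G(x_k)\}$, whence $\ol G(x_k)\le1/k$. By monotonicity, $\ol G(x)\le3\rme^{-x/(2C)}$ for $x\ge x_1$. This gives the upper bound in (\ref{eq-tail}), and also $I=\int_0^\infty\ol G(y)^{1/2}\,\rmd y<\infty$.

Since $m$ is unbounded, $\ol G(x)>0$ for all $x$. For $k=\lfloor\ol G(x)^{-1/2}\rfloor\ge1$, we obtain from (\ref{eq-mk}) that
\[
-\frac{\log\ol G(x)}{2C}\le m(k)\le x+k\int_x^\infty\ol G(y)\,\rmd y\le x+k\,\ol G(x)^{1/2}I\le x+I .
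\]
This gives the lower bound in (\ref{eq-tail}).

Finally, suppose that $\Phi(0)=0$. Take $f$ from Lemma~\ref{lem-f}, and let $B_n=\lceil\exp f(J_n)\rceil$. Then $f(J_n)\le\log(1+B_n)\le f(J_n)+\log3$. Since (\ref{eq-tail}) has been established, Lemma~\ref{lem-red} shows that the queue is stable. But $\EE[\log(1+B_1)]=\infty$, which contradicts (a).
\end{proof}

\begin{rem}
Suppose that (\ref{eq-tail}) holds and $\Phi(0)=0$. The stable queue just constructed becomes unstable if its batch sizes are replaced by i.i.d.\ ones with the same marginal law. Thus no condition on the batch-size distribution alone can be the stability condition for such a background.
\end{rem}

We next answer the questions at the end of \cite{YPM}. A distribution is {\it light-tailed} if it has a finite exponential moment, which is equivalent to the upper bound in (\ref{eq-tail}) for some $a>0$ and $x_0$.

\begin{cor}\label{cor-multi}
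Consider a multiclass BMAP $\{\bm D(0),\bm D_\nu(k)\}$ with finitely many phases and classes and an irreducible background generator. Let the service times be independent of each other and of the arrivals, with distribution $G_\nu$ in class $\nu$. Let $m_\nu(k)$ be the expected maximum of $k$ samples from $G_\nu$.
\begin{enumerate}
\item[(i)] The queue is stable if and only if $\sum_\nu\sum_{k\ge1}m_\nu(k)\bm D_\nu(k)\bm e$ is finite.
\item[(ii)] If every $G_\nu$ is light-tailed, the finiteness of $\sum_\nu\sum_{k\ge1}\log(1+k)\bm D_\nu(k)\bm e$ is sufficient for stability. It is also necessary if every $G_\nu$ satisfies (\ref{eq-tail}), in particular if every $G_\nu$ is phase-type.
\item[(iii)] For every light-tailed $G$ that satisfies (\ref{eq-tail}) for no choice of constants, there is a stable M$^X$/G/$\infty$ queue with an infinite logarithmic moment.
\end{enumerate}
\end{cor}

\begin{proof}
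Here $\Phi(0)>0$ and every phase has positive probability. Part (i) is Theorem~\ref{thm-cond} with $X_n=M_n$. In part (ii), sufficiency follows from Lemma~\ref{lem-red}, and necessity from Theorem~\ref{thm-cond} with $X_n=\log(1+B_n)$. For part (iii), the proof of Theorem~\ref{thm-range} shows that (\ref{eq-equiv}) fails for some $(p_k)$. Feed the queue with Poisson batches of this size distribution. By (i) and (ii), the failure can only be that the queue is stable and the logarithmic moment is infinite.
\end{proof}

\section{Explicit Conditions and Examples}\label{sec-ex}

Let $\bbD=\{0,1,\dots\}$, and let $P$ be an irreducible birth-and-death kernel. Put
\[
\gamma_i=\pi_iP(i,i+1),\qquad R_n=\sum_{i=0}^{n-1}\frac1{\gamma_i}.
\]
The next result is a counterpart, with random loads, of Motoo's test for one-dimensional diffusions \cite{Motoo}.

\begin{thm}\label{thm-bd}
For such a background, the queue is stable if and only if
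\[
\int_0^\infty\inf_{n\ge1}\Big\{\frac1{R_n}+\PP(J_0<n,\ X_1>x)\Big\}\,\rmd x<\infty .
\]
\end{thm}

\begin{proof}
Take $A=\{0\}$ and $c=c_A(x)$. By Lemmas~\ref{lem-cycle} and \ref{lem-cap}, it suffices to show that the infimum lies between $c$ and $20c$.

The probability that $J_0=0$ and the chain reaches $n$ before time $r$ is $1/R_n$. If $n$ is not reached and $X^A>x$, then $J_m<n$ and $X_{m+1}>x$ for some $0\le m<r$. Hence (\ref{eq-kac}) gives $c\le1/R_n+\PP(J_0<n,X_1>x)$ for every $n$.

Conversely, let $n$ be the first phase with $v_x(n)\ge1/2$. Since $v_x(0)=0$, the Cauchy--Schwarz inequality and (\ref{eq-bounds}) give
\[
\tfrac14\le R_n\sum_i\gamma_i\{v_x(i+1)-v_x(i)\}^2=R_n\calE(v_x)\le3cR_n .
\]
On $\{J_0<n,X_1>x\}$ we have $V_x-v_x(J_0)>1/2$, so this event has probability at most $8c$ by (\ref{eq-bounds}). The infimum is thus at most $12c+8c$. If there is no such $n$, then $\PP(X_1>x)\le8c$ in the same way, and we use $R_n\to\infty$.
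\end{proof}

In both examples below, the $\tau_n$ are i.i.d.\ exponential, batches arrive at the ends of steps, and service is exponential. They are therefore BMAP/M/$\infty$ queues with countably many phases. We take $X_n=\log(1+B_n)$.

\begin{exa}\label{ex-bd}
Let $\alpha>1$, $\beta>0$ and $\pi_i\propto(i+1)^{-\alpha}$. Set $P(i+1,i)=1/2$ and $P(i,i+1)=\pi_{i+1}/(2\pi_i)$, with the remaining mass on the diagonal. Let $B_n=\lceil\exp(J_{n-1}^\beta)\rceil$.

Then $X_1=f(J_0)$ with $f$ nondecreasing and $f(i)\sim i^\beta$. For $x\ge f(0)$, let $n(x)=\min\{n:f(n)>x\}$. The probability in Theorem~\ref{thm-bd} vanishes for $n\le n(x)$. For $n>n(x)$, it is at least $\pi_{n(x)}\ge\gamma_{n(x)-1}\ge1/R_{n(x)}$. The infimum is therefore $1/R_{n(x)}$, which is of order $x^{-(\alpha+1)/\beta}$. Thus the queue is stable if and only if $\beta<\alpha+1$, whereas the logarithmic moment is finite if and only if $\beta<\alpha-1$.
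\end{exa}

\begin{exa}\label{ex-loop}
The phases are $o$ and $(\ell,s)$, where $\ell\ge1$ and $1\le s\le2\ell-1$. From $o$ the chain moves to $(\ell,1)$ with probability $2^{-\ell}$. It then visits $(\ell,2),\dots,(\ell,2\ell-1)$ in order and returns to $o$. Hence $\pi_{(\ell,s)}=2^{-\ell}\pi_o$.

Suppose that $\lceil\exp(2^\ell/\ell)\rceil$ customers arrive when $(\ell,\ell)$ is left, and that there are no other arrivals. Let $y_\ell\sim2^\ell/\ell$ be the load of this batch. Define $u(o)=0$ and $u(\ell,s)=\sqrt{y_\ell}\min(s,2\ell-s)/\ell$. The second term of (\ref{eq-energy}) is zero, and $\calE(u)=\pi_o\sum_\ell2^{-\ell}y_\ell/\ell<\infty$. However,
\[
\int_0^\infty c_{\{o\}}(x)\,\rmd x=\pi_o\sum_\ell2^{-\ell}y_\ell=\infty,
\]
so the queue is unstable by Lemma~\ref{lem-cap}. The energy condition alone is thus not sufficient for a general background.

Suppose instead that $\lceil\exp(2^\ell/\ell^2)\rceil$ customers arrive whenever any phase $(\ell,s)$ is left. The queue is now stable by Lemma~\ref{lem-cycle} with $A=\{o\}$, although $\EE[X_1]\ge\pi_o\sum_\ell(2\ell-1)/\ell^2=\infty$. The return time to $o$ has a finite exponential moment, so this property cannot replace positive conductance in Theorem~\ref{thm-range}.
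\end{exa}

\section{Conclusions}\label{sec-concl}

We have characterized the stability of infinite-server queues driven by a stationary ergodic Markov chain with a finite mean step length. The criterion consists of an energy condition and a drift condition on one test function, and the latter is redundant under the sector condition. For i.i.d.\ service times, we have also shown that the logarithmic moment condition is valid for all batch rules exactly when the conductance is positive and the service-time tail satisfies the two-sided bound (\ref{eq-tail}).

Two problems are not treated here. One is the case $\EE[\tau_1]=\infty$, where the loads must be compared with a superlinear clock. The other is to separate null recurrence from transience when the queue is unstable.

\appendix
\section{Proofs of the lemmas on sublinear sequences}\label{app}

\begin{proof}[Proof of Lemma~\ref{lem-tanny}]
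The random variable $\limsup_{n\to\infty}Z_n/n$ is shift invariant, hence a.s.\ constant. Suppose that it is smaller than some $c<\infty$, and put
\[
W_n=\sup_{m>n}\{Z_m-c(m-n-1)\}.
\]
This sequence is stationary, nonnegative and finite. Since $W_0=\max(Z_1,W_1-c)$, we have $W_1-W_0\le c$. As $W_0$ and $W_1$ have the same law, $\PP(W_0>x\ge W_1)=\PP(W_1>x\ge W_0)$ for every $x$. Integration over $x$ gives
\[
\int_0^\infty\PP(W_0>x\ge W_1)\,\rmd x=\EE[(W_0-W_1)^+]=\EE[(W_1-W_0)^+]\le c .
\]
The increments of $W_n$ are thus integrable with mean zero. By the ergodic theorem, $W_n/|n|\to0$ as $n\to\pm\infty$. Since $Z_{n+1}\le W_n$, the sequence $\{Z_n\}$ is sublinear. The same argument applies with time reversed, which proves the dichotomy. In the sublinear case we may take $c=1$, which gives (\ref{eq-cross}).
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem-red}]
A step $n\le0$ contributes nothing to $L^*$ if $M_n\le-T_n$, and it contributes at least one customer if $M_n>-T_{n-1}$. By the ergodic theorem, $-T_n/|n|\to\EE[\tau_1]\in(0,\infty)$ as $n\to-\infty$. If $\{M_n\}$ is sublinear, only finitely many steps contribute, so $L^*<\infty$ a.s. Otherwise, Lemma~\ref{lem-tanny} shows that infinitely many steps contribute a.s.

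Under Assumption~\ref{ass-tail}, let $\mathcal G$ be the $\sigma$-field generated by the variables on which that assumption conditions. Given $\mathcal G$, the $M_n$ are independent, and for $n\ge x_0$,
\[
1-\exp(-B_n\rme^{-bn})\le\PP(M_n>n\mid\mathcal G)\le B_n\rme^{-an}.
\]
If $\{\log(1+B_n)\}$ is sublinear, the upper bounds are a.s.\ summable. Then $M_n\le n$ eventually, and $\{M_n\}$ is sublinear by Lemma~\ref{lem-tanny}. If $\{\log(1+B_n)\}$ is not sublinear, the same lemma gives $B_n\ge\rme^{bn}$ infinitely often. The second Borel--Cantelli lemma, applied conditionally on $\mathcal G$, then gives $M_n>n$ infinitely often, so $\{M_n\}$ is not sublinear.
\end{proof}

\end{document}
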